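\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\MC}{\mathrm{MCerr}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Ind}{\mathrm{Ind}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\dir}{\mathrm{dir}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Two Groups Suffice:\\ Optimal Lower Bounds for Online Multiclass Multicalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

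\begin{abstract}
Collina, Lu, Noarov and Roth showed that three prediction-dependent groups force online multicalibration error $\Omega(T^{2/3})$ on binary outcomes. Their argument extends to $K$ classes if the number of groups grows with $K$. We show that it need not grow. For every $K$, an oblivious adversary can force error $\Omega(T^{K/(K+1)})$ with one binary group and its complement. Up to a constant factor, no fixed number of groups forces more. The same bound holds almost surely, at all large horizons, for one explicit checking rule that sees only forecasts and past outcomes.

We then show that for $K\ge3$ this bound is out of reach of instances with independent rounds, the kind on which the binary lower bound is built. With three classes and two groups, the hardest such instance forces error $T^{5/7\pm o(1)}$, whereas the minimax error is $\Theta(T^{3/4})$. The exponent $5/7$ comes from incidence geometry. To obtain it, we extend the minimal distance theorem of Cohen, Pohoata and Zakharov from lines to rays.
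\end{abstract}

{\small\tableofcontents}

\section{Introduction}

\paragraph{Calibration and multicalibration}
A forecaster is calibrated if, on the rounds where it announces $v$, the outcomes average to about $v$ \cite{Dawid}. Randomization makes this possible on any sequence \cite{FV}. For binary outcomes the cumulative error can be made polynomially smaller than $T^{2/3}$ \cite{Dagan}, and the optimal exponent is now known to lie between $0.580$ and $0.608$ \cite{Noarov}.

Multicalibration \cite{HKRR} asks for calibration within each of several groups of rounds. When membership may depend on the forecast, the groups are called \emph{prediction-dependent}. They go back to the forecast-based checking rules of Sandroni, Smorodinsky and Vohra \cite{SSV}. Collina, Lu, Noarov and Roth \cite{CLNR} proved that three such groups bring the binary error back up to $\Omega(T^{2/3})$. Their groups collect the forecasts that are too high, too low, and about right. Errors of opposite sign then cannot cancel, so the forecaster must report the true mean and absorb the noise.

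\paragraph{More than two classes}
With $K$ classes, forecasts lie in a simplex of dimension $d=K-1$, and the standard upper bound is $O(T^{K/(K+1)})$. Huang, Morgenstern, Roth and Zhang \cite{HMRZ} match it up to a factor $\log^2T$ using $O(\log^3T)$ prediction-independent groups. They also report that a revision of \cite{CLNR} obtains the same exponent.

The prediction-dependent argument of \cite{CLNR} extends too, by sorting errors into $K$ cones in place of two half-lines (Section~\ref{sec:indlower}). But this uses $K$ groups for a geometric reason. Fewer than $d+1$ open half-spaces cannot cover all directions in $\R^d$, so with fewer groups some direction of error goes undetected. This raises the questions:
\begin{center}
\emph{How many groups does the optimal multiclass lower bound need?\\
Can the hard instances for binary outcomes reach that number?}
\end{center}

\begin{table}[t]
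\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lllll}
\hline
\textbf{Classes}&\textbf{Groups}&\textbf{Instances}&\textbf{Error}&\textbf{Source}\\
\hline
$2$&$3$&independent rounds&$\Omega(T^{2/3})$&\cite{CLNR}\\
any $K$&$O(\log^3T)$&fixed before play&$\Omega(T^{K/(K+1)}/\log^2T)$&\cite{HMRZ}\\
\hline
any $K$&$2$&oblivious&$\Theta(T^{K/(K+1)})$&Theorem~\ref{thm:main}\\
any $K$&$K$&independent rounds&$\Theta(T^{K/(K+1)})$&Theorem~\ref{thm:ind}(a)\\
$K\ge3$&$2$&independent rounds&at most $T^{(2K-1)/(2K+1)+o(1)}$&Theorem~\ref{thm:ind}(b)\\
$3$&$2$&independent rounds&$T^{5/7\pm o(1)}$&Theorem~\ref{thm:ind}(c)\\
\hline
\end{tabular}
\caption{\textbf{The error that can be forced.} The groups in the second row are prediction-independent. All others are prediction-dependent. Constants depend on $K$.}
\end{table}

\subsection{Our Results}

\begin{enumerate}
\item In Section~\ref{sec:two} we show that \emph{two} complementary binary groups force error $\Omega(T^{K/(K+1)})$ for every $K$. The adversary is oblivious, and no logarithm is lost against the upper bound (Appendix~\ref{app:upper}). Two is the smallest number of binary groups that can add anything to marginal calibration. Against a single binary group, the forecaster can predict outside the group whenever possible, and run a marginal algorithm on the remaining rounds.

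\item In Section~\ref{sec:universal} we remove the contexts. Consider an auditor who keeps two accounts for each forecast value and books each round to the account with the smaller bias. This rule knows nothing about the horizon or the source of the data. On one fixed sequence of independent outcomes, it forces every forecaster to have error $\Omega(T^{K/(K+1)})$ for all large $T$, almost surely.

\item In Section~\ref{sec:ind} we show that the second question has a negative answer for every $K\ge3$. In both main lower bounds of \cite{CLNR}, the context--outcome pairs are independent across rounds. With two groups, every instance of this kind is polynomially easier than the worst case. For three classes we find the exact exponent, $5/7$. The proof needs an incidence theorem for rays, which we prove in Section~\ref{sec:rays}.
\end{enumerate}

\subsection{Proof Overviews}

\subsubsection{Lower Bound for Two Groups}

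\paragraph{Hard instance.}
The outcome mean sweeps a grid of spacing $h=T^{-1/(K+1)}$ once, in lexicographic order. The groups do not measure the direction of an error. They only divide time, separately for each region of forecasts.

\paragraph{Proof steps.}

1. \textbf{The order of the sweep separates the directions.} As seen from a fixed forecast $v$, the sweep has only $2d+1$ stages. In one of them $v$ is nearly correct. In each of the others, a fixed coordinate of the mean stays on a fixed side of $v$.

2. \textbf{Bias within stages is unavoidable.} Errors made in the same stage cannot cancel. Hence the forecaster pays either for dishonesty or for noise, as in \cite{CLNR}. It may still hope to cancel one stage's bias in a later stage.

3. \textbf{Two groups make bias permanent.} For each region of forecasts, a fair coin assigns each stage to a group. With constant probability the group in use is never used again, and its bias is never repaired. Qiao and Valiant \cite{QV} use early stopping to preserve the error present at one moment. A second group lets the adversary, in effect, stop at a different moment for every forecast.

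\subsubsection{Bounds for Independent Rounds}

\paragraph{Hard instance.}
For three classes, the means range over a planar set of about $\eta^{-3/2}$ points. Through \emph{every} forecast passes a line at distance at least $\eta$ from all these points, except possibly one point next to the forecast. The two groups are the sides of that line. The set is a Cartesian-product variant of Pohoata's number field construction \cite{Pohoata}.

\paragraph{Proof steps.}
For the matching upper bound, duality turns two groups into two linear tests at each forecast $v$. Some ray from $v$ escapes both tests. The incidence theorem finds a $v$ for which every ray has about an $\eps^{3/2}$ fraction of the means within distance $\eps$. Those rounds can share the forecast $v$ at bias $O(\eps)$ each. Repeating this serves almost all rounds with about $\eps^{-3/2}$ forecasts, where rounding would use $\eps^{-2}$.

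\section{Model and Definitions}

Fix $K\ge2$ and let $d=K-1$. We identify the classes with $0,e_1,\dots,e_d\in\R^d$, and forecasts with points of their convex hull $\Delta$. The norm $\|\cdot\|$ is Euclidean. Using the $\ell_1$ norm on probability vectors changes only constants. The letters $c,C$ denote positive constants that may depend on $K$ and on other fixed parameters, but not on $T$.

We use the protocol of \cite{CLNR}. In round $t$ the forecaster sees a context $x^t$ and chooses a distribution on $\Delta$. The adversary chooses a class $y^t$, and the forecast $p^t$ is then drawn. An adversary is \emph{oblivious} if it draws $(x^t,y^t)_{t\le T}$ from a fixed law. Our lower bounds allow the forecaster to know that law. Let $V_T=\{p^1,\dots,p^T\}$.

\begin{definition}[Multicalibration error]
A \emph{group} is a function $g(x,v)\in[0,1]$ of a context and a forecast. It is \emph{binary} if its values are $0$ or $1$. For a finite family $G$, set
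\[
B_T(v,g)=\sum_{t\le T:\,p^t=v}g(x^t,v)(v-y^t),\quad
\Err_T(g)=\sum_{v\in V_T}\|B_T(v,g)\|,\quad
\MC_T=\max_{g\in G}\Err_T(g).
\]
\end{definition}

All our hard instances have outcome means in the cube $Q=[\frac1{4d},\frac1{2d}]^d$. For such an outcome $y$, class $0$ has probability at least $1/2$. So every unit vector $\theta$ satisfies
\begin{equation}\label{eq:var}
\mathrm{Var}\ip{\theta}{y}\ \ge\ \sum_j\Prob(y=0)\,\Prob(y=e_j)\,\theta_j^2\ \ge\ \sigma^2:=\frac1{8d}.
\end{equation}

\section{Optimal Lower Bound for Two Groups}\label{sec:two}

\begin{theorem}[Two-group lower bound]\label{thm:main}
For every $K\ge2$ there are binary groups $g_0,g_1$ with $g_0+g_1=1$ and a constant $c>0$ such that, for all large $T$, some oblivious adversary forces every forecaster to incur
\[
\E[\MC_T]\ \ge\ c\,T^{K/(K+1)}.
\]
\end{theorem}

\subsection{The Hard Instance}

\paragraph{The Hard Distribution}
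Set
\[
c_0=\sigma^4/2^{14},\qquad h=T^{-1/(d+2)},\qquad \ell=\lfloor c_0^2/h^2\rfloor,\qquad M=|h\Z^d\cap Q|.
\]
For large $T$ we have $ch^{-d}\le M\le h^{-d}$, and so $cT\le M\ell\le T$. The \emph{sweep of length $T$} lists the points of $h\Z^d\cap Q$ in lexicographic order. Each serves as the mean $\mu^t$ for an \emph{epoch} of $\ell$ rounds. The last $T-M\ell$ rounds are padding, with any fixed mean in $Q$. Outcomes are independent.

The \emph{cell} $[v]$ of a forecast is obtained by rounding each coordinate to the nearest multiple of $h$, with ties broken downward. Given a cell $z$, we divide the rounds into $S=2d+2$ \emph{stages}:
\begin{itemize}
\item the padding, which is excluded from the other stages;
\item the rounds with $\mu^t=z$;
\item for each $j\le d$ and each sign, the rounds in which $j$ is the first coordinate where $z$ and $\mu^t$ differ, and $z_j-\mu^t_j$ has that sign.
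\end{itemize}
Since the order is lexicographic, each stage is an interval of rounds, possibly empty. We number them chronologically as $I_1(z),\dots,I_S(z)$.

\paragraph{The Hard Group Family}
A context is a subset of $\Delta$, and
\[
g_1(x,v)=\one[v\in x],\qquad g_0(x,v)=\one[v\notin x].
\]
Draw independent fair bits $b_{z,s}$, one for each cell and stage, independently of the outcomes. The context $x^t$ is defined by
\[
v\in x^t\iff b_{[v],s}=1,\qquad\text{where } t\in I_s([v]).
\]

\subsection{Probabilistic Tools}

The following fourth-moment estimate is a version of \cite[Proposition 1]{CLNR}.

\begin{lemma}[Adaptively selected noise]\label{lem:noise}
Let $(Z_t)$ be martingale differences with $|Z_t|\le2$ and conditional variances at least $\sigma^2$. Let $(J_t)$ be predictable indicators with $n:=\sum_tJ_t\le\ell$, and put $N=\sum_tJ_tZ_t$. Then
\[
\E|N|\ \ge\ \frac{\sigma^3(\E n)^{3/2}}{16\ell}.
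\]
If $\E n\ge\ell/4$, then also $\Prob(|N|\ge c_0\sqrt\ell)\ge c_0$.
\end{lemma}

\begin{proof}
Orthogonality gives $\E N^2\ge\sigma^2\E n$. Hoeffding's lemma gives $\E\exp(\lambda N-2\lambda^2n)\le1$ for all $\lambda$. Hence $\Prob(|N|>u)\le2e^{-u^2/(8\ell)}$, and $\E N^4\le256\ell^2$. The first claim follows from H\"older's inequality, $(\E N^2)^3\le(\E|N|)^2\,\E N^4$. For the second, the Paley--Zygmund inequality gives $\Prob(N^2\ge\sigma^2\ell/8)\ge\frac14(\sigma^2\ell/4)^2/(256\ell^2)=c_0$.
\end{proof}

\subsection{Bias Within Stages Is Unavoidable}

Define the \emph{staged error}
\[
W=\sum_{v\in V_T}\sum_{s=1}^S\Big\|\sum_{t\in I_s([v]):\,p^t=v}(v-y^t)\Big\|.
\]

\begin{lemma}\label{lem:sweep}
On the sweep of length $T$, every forecaster has $W\ge cT^{K/(K+1)}$ with probability at least $1-2\exp(-cT^{1/3})$, provided $T$ is large.
\end{lemma}

\begin{proof}
The contexts are independent of the outcomes, so we treat them as part of the forecaster's random seed. Call a round of an epoch \emph{honest} if $[p^t]=\mu^t$, and \emph{dishonest} otherwise. For an epoch, let $N$ be the sum of $\mu^t_1-y^t_1$ over its honest rounds. Call the epoch \emph{evasive} if at least $\ell/2$ of its rounds are dishonest, and \emph{noisy} if $|N|\ge c_0\sqrt\ell$.

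Condition on the history before an epoch. If the epoch is evasive with probability below $1/2$, its expected number of honest rounds is at least $\ell/4$. By \eqref{eq:var} and Lemma~\ref{lem:noise}, it is then noisy with probability at least $c_0$. In both cases it is evasive or noisy with probability at least $c_0$. By Azuma's inequality, at least $c_0M/2$ epochs are evasive or noisy, except with probability $e^{-cM}$.

On a dishonest round, let $j$ be the first coordinate where $[p^t]$ and $\mu^t$ differ, and set $\theta_t=\mathrm{sign}([p^t]_j-\mu^t_j)\,e_j$. Then $\ip{\theta_t}{p^t-\mu^t}\ge h/2$. Set $\theta_t=0$ on all other rounds. Since $h^2\ell\ge c$, Azuma's inequality gives
\begin{equation}\label{eq:mart}
\sum_t\ip{\theta_t}{\mu^t-y^t}\ \ge\ -c_0hM\ell/32,
\end{equation}
except with probability $e^{-cM}$. Suppose that neither exception occurs.

\paragraph{Case 1: at least $c_0M/4$ epochs are evasive.}
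The vector $\theta_t$ is constant within each inner sum in the definition of $W$. So, by \eqref{eq:mart},
\[
W\ \ge\ \sum_t\ip{\theta_t}{p^t-y^t}\ \ge\ \frac h2\cdot\frac{c_0M}4\cdot\frac\ell2-\frac{c_0hM\ell}{32}\ =\ \frac{c_0hM\ell}{32}.
\]

\paragraph{Case 2: at least $c_0M/4$ epochs are noisy.}
A noisy epoch with mean $z$ is a stage of the cell $z$. By the triangle inequality, the terms of $W$ for this stage and for the forecasts with $[v]=z$ add up to at least $|N|-h\ell/2$. This is at least $h\ell/2$, because $c_0\sqrt\ell\ge h\ell$. Hence $W\ge c_0hM\ell/8$.

\medskip
Finally, $hM\ell\ge cT^{K/(K+1)}$ and $M\ge cT^{1/3}$.
\end{proof}

\subsection{Putting It All Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a cell $z$. Let $t(s)$ be the number of rounds in its first $s$ stages, and put
\[
X_{z,i}(s)=\sum_{v:\,[v]=z}\|B_{t(s)}(v,g_i)\|,\qquad i\in\{0,1\},\quad 0\le s\le S.
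\]
The bits $b_{z,s+1},\dots,b_{z,S}$ are independent of the first $t(s)$ rounds. With probability at least $2^{-S}$ they all equal $1-i$. In that case no later forecast in this cell is counted by $g_i$, so $X_{z,i}(S)=X_{z,i}(s)$. Therefore
\[
\E X_{z,i}(s)\ \le\ 2^S\,\E X_{z,i}(S).
\]
Since $g_0+g_1=1$, the terms of $W$ for cell $z$ and stage $s$ add up to at most $\sum_i\big(X_{z,i}(s)+X_{z,i}(s-1)\big)$. Summing over $z$ and $s$ gives
\[
\E W\ \le\ 2S\,2^S\,\E[\Err_T(g_0)+\Err_T(g_1)]\ \le\ 4S\,2^S\,\E[\MC_T].
\]
Lemma~\ref{lem:sweep} completes the proof.
\end{proof}

\subsection{One Rule for All Horizons, Without Contexts}\label{sec:universal}

A checking rule in the sense of \cite{SSV} may depend on the history as well as on the forecast. The \emph{smaller-account rule} assigns round $t$ to $g_1$ if
\[
\|B_{t-1}(p^t,g_1)\|<\|B_{t-1}(p^t,g_0)\|,
\]
and to $g_0$ otherwise.

\begin{theorem}\label{thm:universal}
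For every $K\ge2$ there are a constant $c>0$ and an infinite sequence of independent outcomes such that every forecaster, audited by the smaller-account rule, satisfies
\[
\liminf_{T\to\infty}\ \MC_T\big/T^{K/(K+1)}\ \ge\ c\qquad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
Let $\rho_t(v)=\max_i\|B_t(v,g_i)\|$. An account attaining this maximum is always left untouched, so $\rho_t(v)$ is nondecreasing in $t$. The total bias of $v$ over any initial segment of $\{1,\dots,T\}$ thus has norm at most $2\rho_T(v)$. Over any interval it has norm at most $4\rho_T(v)$. So the staged error of any sweep completed by time $T$ satisfies
\[
W\ \le\ 4S\sum_v\rho_T(v)\ \le\ 8S\cdot\MC_T.
\]
Concatenate the sweeps of lengths $2^j$ for all large $j$. Apply Lemma~\ref{lem:sweep} to each, conditionally on the past. By the Borel--Cantelli lemma, its conclusion almost surely holds for all but finitely many of them. For large $T$, the last completed sweep has length at least $T/4$.
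\end{proof}

\section{Optimal Bounds for Independent Rounds}\label{sec:ind}

Let $\Ind_{K,r}(T)$ be the best lower bound that an instance with $r$ groups and independent rounds can give:
\[
\Ind_{K,r}(T)=\sup_{|G|\le r}\ \sup_{\mathcal D_1,\dots,\mathcal D_T}\ \inf_{\text{forecaster}}\ \E[\MC_T],\qquad (x^t,y^t)\sim\mathcal D_t\text{ independently.}
\]
This covers every deterministic context sequence with independent outcomes. In particular it covers the instance of Theorem~\ref{thm:main} if the bits $b_{z,s}$ are published in advance.

\begin{theorem}[Independent rounds]\label{thm:ind}\leavevmode
\begin{enumerate}
\item[(a)] For every $K\ge2$, $\Ind_{K,K}(T)=\Theta(T^{K/(K+1)})$.
\item[(b)] For every $K\ge3$, $\Ind_{K,2}(T)\le T^{(2K-1)/(2K+1)+o(1)}$.
\item[(c)] For three classes, $\Ind_{3,2}(T)=T^{5/7\pm o(1)}$.
\end{enumerate}
The lower bounds use disjoint binary groups.
\end{theorem}

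The bits $b_{z,s}$ say nothing about the outcomes. Yet for $K\ge3$, knowing them in advance reduces the error by a polynomial factor.

\subsection{The Lower Bounds}\label{sec:indlower}

We first put the argument of \cite{CLNR} in geometric form.

\begin{lemma}\label{lem:cert}
Let $P\subset Q$ have $n\le T$ points, and let $(C_x)_{x\in P}$ be disjoint subsets of $\Delta$. Suppose that each $v\in\Delta$ has unit vectors $s_{v,1},\dots,s_{v,r}$ with
\[
\max_i\ip{s_{v,i}}{v-x}\ \ge\ \eta\,\one[v\notin C_x]\qquad\text{for all }x\in P.
\]
Then $\Ind_{K,r}(T)\ge\frac cr\min(\eta T,\sqrt{nT})$.
\end{lemma}

\begin{proof}
Let $x^t$ cycle through $P$, and let $y^t$ have mean $x^t$. Set $g_i(x,v)=1$ for the first index $i$ attaining the maximum, and $g_i(x,v)=0$ for the others. Let $\theta_t$ be the maximizing vector in round $t$. Write
\[
\ip{\theta_t}{p^t-y^t}=a_t+Z_t,\qquad a_t=\ip{\theta_t}{p^t-x^t}\ge0,\qquad Z_t=\ip{\theta_t}{x^t-y^t}.
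\]
For any collection of disjoint sets $C\subset\Delta$,
\[
\sum_C\Big|\sum_{t:\,p^t\in C}(a_t+Z_t)\Big|\ \le\ \sum_{v,i}|\ip{s_{v,i}}{B_T(v,g_i)}|\ \le\ r\cdot\MC_T.
\]
Apply this to the single set $\Delta$, and then to the sets $C_x$. With $N_x=\sum_{t:\,p^t\in C_x}Z_t$, we get
\[
\E\sum_ta_t\le r\,\E[\MC_T],\qquad \sum_x\E|N_x|\le2r\,\E[\MC_T].
\]
If the expected number of rounds with $p^t\notin C_{x^t}$ is at least $T/2$, the first inequality suffices.

Otherwise let $\ell=\lceil T/n\rceil$ and $n_x=\min(\ell,|\{t:p^t\in C_x\}|)$. Each context occurs at most $\ell$ times, so $\sum_x\E n_x\ge T/2$. Stopping the martingale $N_x$ after $\ell$ terms cannot increase $\E|N_x|$. Lemma~\ref{lem:noise} and convexity now give
\[
\sum_x\E|N_x|\ \ge\ \frac c\ell\sum_x(\E n_x)^{3/2}\ \ge\ c\sqrt{nT}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ind}(a)]
Take $P=h\Z^d\cap Q$ with $h=T^{-1/(d+2)}$, and $C_x=\{v\in\Delta:\|v-x\|<h/2\}$. Let $s_1,\dots,s_K$ be the vertices of a regular simplex inscribed in the unit sphere. Then $\max_i\ip{s_i}{u}\ge\|u\|/d$, so Lemma~\ref{lem:cert} applies with $\eta=h/(2d)$. The upper bound is Proposition~\ref{prop:upper}.
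\end{proof}

Pohoata \cite{Pohoata}, building on \cite{HPVZ}, used traces in totally real fields to construct $\eta^{-3/2+o(1)}$ planar points, each on a line that is $\eta$-far from the others. We need a line through every possible forecast, including those outside the set. We get this by combining his idea with Behrend's sphere condition \cite{Behrend}, which makes the set a Cartesian product.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:ind}(c)]
Fix a totally real field $\mathbb F\subset\R$ of large degree $D$, such as $\mathbb Q(\cos(2\pi/q))$ for a large prime $q$. Let $\mathcal O(L)$ be the set of its algebraic integers whose conjugates all lie in $[-L,L]$. We use three standard facts, for $L\ge1$.
\begin{itemize}
\item The set $\mathcal O(L)$ has $\Theta(L^D)$ elements.
\item The trace of an algebraic integer is an integer, and $\Tr(a^2)>0$ for $a\ne0$.
\item A nonzero $\xi\in\mathcal O(L)$ has $|\xi|\ge L^{1-D}$, since the product of its conjugates is a nonzero integer.
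\end{itemize}
By pigeonhole, there is $A\subset\mathcal O(L)$ of size at least $cL^{D-2}$ on which $\Tr(a^2)$ is constant. Likewise there is $Z\subset\mathcal O(L^2)$ of size at least $cL^{2D-2}$ on which $\Tr(z)$ is constant.

For distinct $(a,z),(a',z')\in A\times Z$, consider
\[
\xi=z'-z+a(a'-a)\in\mathcal O(4L^2).
\]
Its trace is $-\frac12\Tr((a'-a)^2)$, so $\xi\ne0$ if $a\ne a'$. If $a=a'$, then $\xi=z'-z\ne0$. Hence $|\xi|\ge(4L^2)^{1-D}$.

Let $P\subset Q$ be the image of $A\times Z$ under $(a,z)\mapsto\frac1{16}(3+a/L,\ 3+z/L^2)$. For the images $x,x'$ of the two pairs, $\xi=\ip{(16La,16L^2)}{x'-x}$. Normalizing this vector gives a unit vector $s_x$ with
\[
|\ip{s_x}{x'-x}|\ \ge\ 3\eta\quad\text{for all }x'\in P\setminus\{x\},\qquad \eta:=(4L^2)^{-D}/18.
\]
The squares $C_x=\{v:\|v-x\|_\infty\le\eta\}$ are therefore disjoint. If $v\in C_x$, put $s_v=s_x$. Suppose that $v$ is in no square. Since $P$ is a product, some coordinate $j$ of $v$ is more than $\eta$ from the $j$th coordinate of every point of $P$. Put $s_v=e_j$. In both cases, $|\ip{s_v}{v-x'}|\ge\eta$ whenever $v\notin C_{x'}$.

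Apply Lemma~\ref{lem:cert} with the two vectors $\pm s_v$ and $L=\lceil T^{1/(7D)}\rceil$. For large $T$ we have $\eta\ge cT^{-2/7}$ and $cT^{3/7-4/(7D)}\le|P|\le T$. So $\Ind_{3,2}(T)\ge cT^{5/7-2/(7D)}$, and $D$ can be arbitrarily large.
\end{proof}

\subsection{The Upper Bound}

We use the following theorem, proved in Section~\ref{sec:rays}.

\begin{theorem}[Minimal distance for rays]\label{thm:rays}
For every $\gamma>3/2$ there is a constant $C$ with the following property. Let $0<\delta\le1$, let $p_1,\dots,p_n\in[0,1]^2$, and let $R_i$ be a ray starting at $p_i$. If $\mathrm{dist}(p_j,R_i)\ge\delta$ for all $i\ne j$, then $n\le C\delta^{-\gamma}$.
\end{theorem}

Fix $d\ge2$ and $\gamma>3/2$, and put $k=d-2+\gamma$. Let $\eps>0$ be small.

\begin{lemma}[A forecast whose wedges are all heavy]\label{lem:deep}
For every probability measure $\nu$ on $\eps\Z^d\cap\Delta$ there is $v\in\Delta$ such that, for all vectors $s_1,s_2$ of norm at most $1$,
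\[
\nu\{u:\ \ip{s_1}{v-u}\le\eps\text{ and }\ip{s_2}{v-u}\le\eps\}\ \ge\ c\,\eps^k.
\]
\end{lemma}

\begin{proof}
Condition on the most likely value of the last $d-2$ coordinates, which has mass at least $c\eps^{d-2}$. This gives a measure $\nu'$ on a plane. For each $v$ in its support, choose $s_1,s_2$ to minimize the $\nu'$-mass of the displayed wedge. Let $\lambda$ be the largest of these minima. It suffices to show that $\lambda\ge c\eps^\gamma$.

For each $v$, take a unit direction $e$ in the plane with $\ip{s_1}{e}=0$ and $\ip{s_2}{e}\ge0$. The wedge contains the $\eps$-neighborhood of the ray from $v$ in direction $e$. Draw $n=\lceil1/(2\lambda)\rceil$ independent points from $\nu'$. The expected number of ordered pairs in which one point lies in the wedge of the other is at most $n(n-1)\lambda\le n/2$. Delete a point from each such pair. For some draw, at least $1/(4\lambda)$ points remain. Theorem~\ref{thm:rays} applies to them with $\delta=\eps$.
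\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ind}(b), and of the upper bound in (c)]
Fix groups $g_1,g_2$ and an instance with independent rounds. Let $\omega=(t,x^t)$ with $t$ uniform in $\{1,\dots,T\}$. Let $u(\omega)\in\eps\Z^d\cap\Delta$ be $\E[y^t\mid x^t]$ with each coordinate rounded down. We maintain the probability $\psi(\omega)$ not yet assigned to a forecast, starting from $\psi=1$.

Let $m=\E\psi$. Apply Lemma~\ref{lem:deep} to the law of $u$ reweighted by $\psi/m$, obtaining $v$. For a function $0\le\phi\le\psi$ and vectors $s=(s_1,s_2)$ of norm at most $1$, define
\[
H(\phi,s)=\E\Big[\phi\cdot\Big(3\eps-\sum_{i=1}^2g_i(x^t,v)\ip{s_i}{v-u}\Big)\Big].
\]
Given $s$, let $\phi$ equal $\psi$ when $u$ is in the wedge, and zero otherwise. Since $0\le g_i\le1$, this gives $H(\phi,s)\ge c\eps^{k+1}m$. The function $H$ is affine in each argument and depends on $\phi$ through finitely many bounded moments. So the minimax theorem gives one $\phi$ with $H(\phi,s)\ge c\eps^{k+1}m/2$ for all $s$. Taking first $s=0$, and then the worst $s$, yields
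\[
\E\phi\ \ge\ c\eps^km/6,\qquad \sum_i\big\|\E[\phi\,g_i(x^t,v)(v-u)]\big\|\ \le\ 3\eps\,\E\phi.
\]
Record $(v,\phi)$ and replace $\psi$ by $\psi-\phi$. After $J\le C\eps^{-k}\log(1/\eps)$ steps, $\E\psi\le\eps$.

The forecaster announces each recorded $v$ with the corresponding probability $\phi(t,x^t)$, and announces $0$ with the remaining probability. For each $i$ we have $\sum_v\|\E B_T(v,g_i)\|\le C\eps T$. Each $B_T(v,g_i)$ is a sum of independent vectors. If $n_v$ counts the uses of $v$, it follows that $\E\|B_T(v,g_i)-\E B_T(v,g_i)\|\le\sqrt{2\,\E n_v}$. By Cauchy--Schwarz,
\[
\E[\MC_T]\ \le\ C\big(\eps T+\sqrt{(J+1)T}\big).
\]
Choose $\eps=T^{-1/(k+2)}$ to get error $T^{(k+1)/(k+2)+o(1)}$. As $\gamma\downarrow3/2$, the exponent tends to $(2K-1)/(2K+1)$.
\end{proof}

\section{An Incidence Theorem for Rays}\label{sec:rays}

With full lines in place of rays, Theorem~\ref{thm:rays} is due to Cohen, Pohoata and Zakharov \cite[Theorem 1.1]{CPZ}. Their statement does not suffice here, because the incidence it produces may lie behind the start of the ray. We follow their framework of phase-space boxes, branching functions, direction stability and the high-low inequality. We add a one-sided incidence count, and a short argument (Lemma~\ref{lem:lip}) that takes the place of their analysis of Lipschitz functions.

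The one result we import is the following. For finite sets $P$ of points and $\mathcal L$ of lines, let $I(w)=\sum_{p,l}\chi(\mathrm{dist}(p,l)/w)$. Here $\chi:\R\to[0,1]$ is a certain fixed function that equals $1$ on $[-0.4,0.4]$ and vanishes outside $[-0.6,0.6]$. Let $M_P(w)$ and $M_{\mathcal L}(w)$ be the largest numbers of points and of lines in a ball of radius $w$. The distance between two lines is the difference of their angles plus the difference of their distances to the origin.

\begin{lemma}[High-low inequality {\cite[Theorem 1.7]{CPZ}}]\label{lem:hl}
If the points lie in $[-1,1]^2$ and the lines meet this square, then for $0<w\le1$,
\[
\Big|\frac{I(w)}{w}-\frac{I(w/2)}{w/2}\Big|\ \le\ C\big(M_P(w)\,M_{\mathcal L}(w)\,|P|\,|\mathcal L|\,w^{-3}\big)^{1/2}.
\]
\end{lemma}

\subsection{A Lemma on Lipschitz Functions}

Let $\mathsf T=\{(\alpha,\beta):\alpha,\beta\ge0,\ \alpha+\beta\le1\}$, with the coordinatewise order and the $\ell_1$ norm $|\cdot|$. We call $\beta$ the \emph{height} of a point, and write
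\[
\nabla_sF(z)=F(z+se_1)+F(z+se_2)-2F(z).
\]

\begin{lemma}\label{lem:lip}
Let $F$ be Lipschitz on $\mathsf T$, with $F(0)=0$ and $F>0$ on the hypotenuse. Fix $\kappa>0$, and call $z$ \emph{regular} if $\nabla_sF(z)\ge-\kappa s$ for all $0\le s\le1-|z|$. Then some horizontal line contains infinitely many regular points.
\end{lemma}

\begin{proof}
Call $z$ a \emph{record} of a function $\Phi$ if $\Phi(z')\ge\Phi(z)$ for all $z'\ge z$ in its domain. At a record, $\nabla_s\Phi\ge0$.

\paragraph{Step 1: Records occupy many heights.}
Let $\Phi$ be $L$-Lipschitz on a dilate of $\mathsf T$. Suppose that $b>0$ and that $\Phi>\Phi(z_1)+b$ at all points $z\ge z_1$ of the hypotenuse. We claim that there is a compact, totally ordered set of records, with $z\ge z_1$ and $\Phi(z)\le\Phi(z_1)+b$, whose heights have Lebesgue measure at least $b/L$.

Start at $z_1$ and repeat the following $m$ times: move to a minimizer of $\Phi$ among the points $\ge$ the current one, and then move up by $b/(Lm)$. The value never exceeds $\Phi(z_1)+b$, so we never reach the hypotenuse. We visit an increasing sequence of $m$ records, with heights at least $b/(Lm)$ apart. Take a subsequential Hausdorff limit as $m\to\infty$. By continuity it is a totally ordered set of records. Every neighborhood of its set of heights has measure at least $b/L$, which proves the claim.

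\paragraph{Step 2: Blow up at a typical record.}
Suppose that every horizontal line has finitely many regular points. Apply Step 1 to $F$ with $z_1=0$. This gives a set $Y$ of positive measure and records $(\phi(\beta),\beta)$ for $\beta\in Y$. Both $\phi(\beta)$ and $F(\phi(\beta),\beta)$ are nondecreasing in $\beta$. The regular points form a closed set that contains these records. So there are $\rho>0$ and a set $Y'\subset Y$ of positive measure such that, for $\beta\in Y'$, no other regular point of height $\beta$ is within $\rho$ of $(\phi(\beta),\beta)$.

Choose a density point $\beta_0\in Y'$ at which the two monotone functions are differentiable relative to $Y$. Call their derivatives $q$ and $\lambda$, respectively. Let $z_0=(\phi(\beta_0),\beta_0)$ and $F_r(z)=(F(z_0+rz)-F(z_0))/r$ for $z\ge0$. Then $F_r\ge0$. Along a sequence $r\to0$, the functions $F_r$ converge locally uniformly on the quadrant to some $F_\infty$. Each point $(q\beta,\beta)$ is a limit of rescaled records whose values tend to $\lambda\beta$. Hence
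\[
F_\infty\ \ge\ H_0:=\lambda\min(\beta,\alpha/q),
\]
where $H_0=\lambda\beta$ if $q=0$.

\paragraph{Step 3: Find regular points off the tangent line.}
Let $u=\max(0,\alpha-q\beta)$ if $q\le1$, and $u=\max(0,q\beta-\alpha)$ otherwise. This function is convex and nondecreasing in the direction $(1,1)$, so $\nabla_su\ge0$. Put
\[
H=H_0+a\,u,\qquad a=\inf_{u(z)>0}\frac{F_\infty(z)-H_0(z)}{u(z)}\ \ge\ 0.
\]
Then $H\le F_\infty$. Also $\nabla_sH\ge0$, since $H_0$ is nondecreasing. Choose $z_1$ with $u_1:=u(z_1)>0$ and
\[
F_\infty(z_1)-H(z_1)\ \le\ b:=\frac{\kappa u_1}{16(1+q)}.
\]
Let $R=|z_1|+u_1$ and $R'=R+2LR/\kappa$, where $L$ is a Lipschitz constant of $F$. For small $r$ we have $|F_r-F_\infty|\le b$ on $R'\mathsf T$. There, the function $\Phi(z)=F_r(z)-H(z)+\frac\kappa2|z|$ satisfies
\[
\Phi(z)-\Phi(z_1)\ \ge\ \tfrac\kappa2|z-z_1|-3b\qquad\text{for }z\ge z_1.
\]
Step 1 gives records $z$ of $\Phi$ with $|z-z_1|\le8b/\kappa$, whose heights have measure bounded below independently of $r$. They satisfy $u(z)\ge u_1/2$ and $|z|\le R$.

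For each such record, $z_0+rz$ is regular. Indeed, for $s\le R'-R$ we have $\nabla_sF_r(z)=\nabla_s\Phi(z)+\nabla_sH(z)-\kappa s\ge-\kappa s$. For larger $s$, the bounds $F_r\ge0$ and $F_r(z)\le LR$ give $\nabla_sF_r(z)\ge-2LR\ge-\kappa s$.

By density, for small $r$ one of these regular points has a height $\beta\in Y'$. It is within $O(r)$ of $(\phi(\beta),\beta)$. The two points are distinct, because after rescaling $u$ is at least $u_1/2$ at the first and tends to $0$ at the second. This contradicts the choice of $Y'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rays}}

After discarding at most three quarters of the points and applying a symmetry of the square, all rays point to the right and have slope in $[-1,1]$. Encode the ray from $(a,b)$ with slope $m$ as $\omega=(a,b,m)$, and put
\[
\off(\omega,\omega')=b'-b-m(a'-a).
\]
The resulting set $X$ satisfies
\begin{equation}\label{eq:free}
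|\off(\omega,\omega')|\ge\delta\qquad\text{whenever }\omega\ne\omega'\text{ and }a'\ge a.
\end{equation}
Trivially $|X|\le C\delta^{-2}$. If the theorem fails, there are such sets with $|X|\ge\delta^{-\gamma}$ along a sequence $\delta\to0$.

\paragraph{Step 1: Boxes.}
Let $r_\alpha$ be the power of two in $(\delta^\alpha/2,\delta^\alpha]$. For $(\alpha,\beta)\in\mathsf T$ and $\tau\in[0,1]$, partition $X$ into \emph{$(\alpha,\beta,\tau)$-boxes} according to
\[
\Big(\lfloor a/r_\alpha\rfloor,\ \ \lfloor m/r_{\beta+\tau}\rfloor,\ \ \big\lfloor(b-\bar ma)/(r_\alpha r_\beta)\big\rfloor\Big),\qquad \bar m=r_\beta\lfloor m/r_\beta\rfloor.
\]
Increasing $\alpha$ or $\tau$ refines the partition. If the parameters change by at most $\eps$, an old box meets at most $C\delta^{-C\eps}$ new ones. This is clear for the first two labels. Once they are fixed, the new value of $b-\bar ma$ ranges over an interval of length at most $2r_\alpha\max(r_\beta,r_{\beta'})$. In particular, increasing $\beta$ by $s$ splits an $(\alpha,\beta,0)$-box into at most $C\delta^{-2s}$ parts.

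We may assume that boxes of the same type have nearly equal sizes. Given $k$ partitions, classify each point by the dyadic sizes of its $k$ boxes, and keep the largest class $X_1$. If $n_i$ boxes of the $i$th partition meet $X_1$, each has at most $2|X|/n_i$ points. Repeatedly delete any such box with fewer than $|X_1|/(2kn_i)$ remaining points. This removes at most half of $X_1$. All losses are $\delta^{o(1)}$ if $k\to\infty$ slowly enough.

After passing to a subsequence, therefore, $|X|\ge\delta^{-\gamma+o(1)}$, and for all rational parameters every nonempty box has $|X|\,\delta^{f(\alpha,\beta,\tau)+o(1)}$ points. The function $f$ is Lipschitz, and we extend it to real parameters. Write
\[
f(\alpha,\beta)=f(\alpha,\beta,0),\qquad \dir(\alpha,\beta,\tau)=f(\alpha,\beta,\tau)-f(\alpha,\beta).
\]
Each $(\alpha,\beta,0)$-box meets $\delta^{-\dir(\alpha,\beta,\tau)+o(1)}$ slope intervals of length $r_{\beta+\tau}$. So $\dir\in[0,\tau]$, and $\dir$ is nonincreasing in $\alpha$.

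An $(\alpha,\beta,0)$-box can be \emph{rescaled} into $[0,1)^3$ by taking the fractional parts of $a/r_\alpha$, $(b-\bar ma)/(r_\alpha r_\beta)$ and $m/r_\beta$ as new coordinates. This divides $\off$ by $r_\alpha r_\beta$ and preserves the order of the first coordinates. By \eqref{eq:free}, a box with $\alpha+\beta=1$ has $O(1)$ points. Hence $f\ge\gamma$ on the hypotenuse. Also $f(0,0)=0$.

\paragraph{Step 2: Choosing a box.}
Fix $\eta>0$ with $3/2+\eta<\gamma$. Apply Lemma~\ref{lem:lip} to $F(z)=f(z)-(3/2+\eta)|z|$ with $\kappa=\eta$. We obtain $J>16/\eta$ points of the same height, off the hypotenuse, at which $\nabla_sf\ge(3+\eta)s$ for all admissible $s$. Take $\tau>0$ smaller than the gaps between these points and than their distances to the hypotenuse. By monotonicity, at one of them
\[
\dir(\alpha,\beta,\tau)-\dir(\alpha+\tau,\beta,\tau)\le\tau/J.
\]
After a small perturbation, $\alpha,\beta,\tau$ are rational and
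\begin{align}
\nabla_sf(\alpha,\beta)&\ge3s+\eta\tau/2\qquad\text{for }\tau\le s\le1-\alpha-\beta,\label{eq:reg}\\
D-D'&\le\eta\tau/8,\label{eq:stable}
\end{align}
where $D=\dir(\alpha,\beta,\tau)$ and $D'=\dir(\alpha+\tau,\beta,\tau)$.

Take one $(\alpha,\beta,0)$-box, with $N$ points, and rescale it. Put $w=\delta^\tau$. Call a pair $(\omega,\omega')$ in this box a \emph{forward incidence} if $a'\ge a+w$ and $|\off(\omega,\omega')|\le7w$. We count forward incidences in two ways.

\paragraph{Step 3: There are many forward incidences.}
The $(\alpha+\tau,\beta,0)$-boxes now correspond to \emph{squares} in the $(a,b)$ plane. The slopes fall into $\delta^{-D+o(1)}$ \emph{slope classes}. Both squares and classes have width between $w/2$ and $2w$. Let $A=f(\alpha+\tau,\beta)-f(\alpha,\beta)$. A nonempty square has $N\delta^{A+o(1)}$ points, and at most $N\delta^{A+D'-o(1)}$ of them are in any one class.

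Partition the points by their slope class, and then by $\lfloor(b-m_1a)/w\rfloor$, where $m_1$ is the left endpoint of the class. By Cauchy--Schwarz, at least $N^2\delta^{D+\tau+o(1)}$ ordered pairs $(\omega,\omega'')$ lie in a common part. Each has $|\off(\omega,\omega'')|\le3w$.

If such a pair has $|a''-a|<3w$, then $\omega''$ lies in one of $O(1)$ squares determined by $\omega$. There are at most $N^2\delta^{A+D'-o(1)}$ pairs of this kind. Since $f(\alpha,\beta+\tau)-f(\alpha,\beta)\le2\tau$, \eqref{eq:reg} gives $A\ge\tau+\eta\tau/2$. With \eqref{eq:stable} this gives $A+D'>D+\tau$, so these pairs are negligible. By symmetry, half of the remaining pairs have $a''\ge a+3w$.

For such a pair, every $\omega'$ in the square of $\omega''$ gives a forward incidence $(\omega,\omega')$. Each $(\omega,\omega')$ arises from at most $N\delta^{A+D'-o(1)}$ choices of $\omega''$. So the number of forward incidences is at least
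\begin{equation}\label{eq:many}
N^2\delta^{\tau+D-D'+o(1)}\ \ge\ N^2\delta^{\tau+\eta\tau/8+o(1)}.
\end{equation}

\paragraph{Step 4: There are few forward incidences.}
Fix a dyadic subinterval of $[0,1)$. Let $\mathcal L$ consist of the full lines of those $\omega$ with $a$ in its left half. Let $P$ consist of the points $(a',b')$ with $a'$ in its right half. By \eqref{eq:free}, these lines are distinct, and $I(w')=0$ for $w'\le\delta^{1-\alpha-\beta}$.

A ball of radius $\delta^s$ in the plane meets $O(1)$ boxes of type $(\alpha+s,\beta,0)$. A ball of that radius in the space of lines is covered by $O(1)$ squares of side $\delta^s$ in slope--intercept coordinates. So it meets $O(1)$ boxes of type $(\alpha,\beta+s,0)$. By \eqref{eq:reg},
\[
M_P(\delta^s)\,M_{\mathcal L}(\delta^s)\,\delta^{-3s}\ \le\ N^2\delta^{\eta\tau/2-o(1)}.
\]
This is uniform over $\tau-o(1)\le s\le1-\alpha-\beta+o(1)$, as one sees by approximating $s$ from a fine finite set of rationals. Sum Lemma~\ref{lem:hl} over the $O(\log(1/\delta))$ dyadic scales between $\delta^{1-\alpha-\beta}$ and $20w$. We get
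\[
I(20w)\ \le\ N\delta^{\tau+\eta\tau/4-o(1)}\sqrt{|P|\,|\mathcal L|}.
\]
Every forward incidence contributes $1$ to $I(20w)$ for some dyadic interval of length at least $w$. There are $O(\log(1/\delta))$ such lengths. For each length, the quantities $\sqrt{|P|\,|\mathcal L|}$ sum to at most $N$. So there are at most $N^2\delta^{\tau+\eta\tau/4-o(1)}$ forward incidences. This contradicts \eqref{eq:many}.\qed

\section{Discussion}

For a fixed number of classes, one checking rule and its complement already make online calibration as hard as any fixed family of groups does. With binary outcomes, two groups can do this by separating the two signs of an error. With more classes they do it by denying the forecaster a later chance to repair the error. Theorem~\ref{thm:ind} shows that some dependence between rounds is then necessary.

Two questions remain. We have not determined the exponent of $\Ind_{K,2}$ for $K\ge4$. Also, the forecaster in Theorem~\ref{thm:ind}(b) knows the law of the instance, as is appropriate for a barrier to lower bounds. We do not know whether error $T^{5/7+o(1)}$ is attainable for three classes and two groups on i.i.d.\ data of unknown law.

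\appendix
\section{The Matching Upper Bound}\label{app:upper}

Bounds of the following kind are standard; see \cite{FV,NRRX}. We include a proof to confirm that no logarithm is needed.

\begin{proposition}\label{prop:upper}
For every finite family $G$, some forecaster achieves $\E[\MC_T]\le C|G|\,T^{K/(K+1)}$ against every adaptive adversary.
\end{proposition}

\begin{proof}
Let $V$ be an $h$-net of $\Delta$ with $|V|\le Ch^{-d}$. Use the potential
\[
\Psi_t=\sum_{v\in V}\sum_{g\in G}\sqrt{h^{-2}+\|B_t(v,g)\|^2}.
\]
As a function of $B_t(v,g)$, each summand has a gradient $s_{v,g}$ of norm at most $1$ and a Hessian of norm at most $h$. So a round with context $x$, forecast $p\in V$ and outcome $y$ increases $\Psi$ by at most
\[
\sum_gg(x,p)\ip{s_{p,g}}{p-y}+|G|h.
\]
The sum is affine in $y$. For each $y\in\Delta$, the nearest $p\in V$ makes it at most $|G|h$. By the minimax theorem, some distribution over $p$ makes its expectation at most $|G|h$ for every $y$. Playing this distribution in each round gives
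\[
\E[\MC_T]\ \le\ \E\Psi_T\ \le\ |G|\,(Ch^{-d-1}+2hT).
\]
Take $h=T^{-1/(d+2)}$.
\end{proof}

\end{document}
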